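\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\newcommand{\Sig}{\mathbf{\Sigma}}
\newcommand{\Sigh}{\widehat{\mathbf{\Sigma}}}
\newcommand{\Sigt}{\widetilde{\mathbf{\Sigma}}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\Ph}{\widehat{\mathbf{P}}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bz}{\mathbf{z}}
\allowdisplaybreaks

\begin{document}

\title{A Short Proof of Eigenspace Separation for Personalized System Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider linear systems that are clustered by the leading eigenspaces of their sample state covariances. Ali, Maity, and Arafa bounded the probability that such an eigenspace is poorly estimated, and hence the probability that systems from different clusters appear aligned. Their proof rests on covariance concentration and the Davis--Kahan theorem. We give a short, self-contained proof that \emph{never estimates the covariance error}. A poorly estimated eigenspace forces the whitened sample covariance to turn a whole ball of vectors through a definite angle. For each fixed vector, the squared tangent of this angle is a ratio of independent chi-square variables, so one application of Markov's inequality completes the argument. We recover the misalignment, pairwise, and uniform guarantees at full strength, with an explicit constant and smaller prefactors.
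\end{abstract}

%===
\section{Introduction}
Systems with the same dynamics can learn their common model faster by pooling information. In a heterogeneous population, one must first find out which systems belong together. This can be done during training~\cite{toso}, or beforehand by comparing the directions in which the observed states vary most.

Ali, Maity, and Arafa~\cite{ama} take the second approach. They show that the leading eigenspace estimated from finitely many trajectories is close to its population counterpart, except with exponentially small probability~\cite[Theorem~1]{ama}. They deduce that the estimated eigenspaces of different clusters stay apart~\cite[Theorem~2 and Corollary~2]{ama}. This paper gives a simpler proof of these guarantees.

\textbf{Related Work}.
The proof in~\cite{ama} imports two results. The first is a spectral-norm concentration inequality for the sample covariance. Its standard proof constructs and counts a net of the sphere, compares the norm with a maximum over the net, and applies a two-sided Bernstein inequality at each point~\cite{vershynin}. The second is the variant of the Davis--Kahan theorem~\cite{dk} in~\cite{yws}, which uses Weyl's inequality and a bound for a Sylvester operator.

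Each result has known alternatives. The authors in~\cite[Lemma~4.2 and Corollary~4.1]{vulei} replace the perturbation step by a short trace argument, which we adopt and prove in full. The work in~\cite[Proposition~2]{zhiv}, which follows Catoni's PAC-Bayesian method and is the closest to ours, replaces the net by averages over small balls inside a larger one. We use the same kind of volume comparison. However, that proof also needs the entropy duality formula and a moment generating function estimate for centered sub-exponential variables. For Gaussian data, extreme eigenvalues can also be controlled by comparison theorems with concentration of measure~\cite{ds}, by bidiagonalization~\cite{silverstein}, or by integrating the joint eigenvalue density~\cite{cd}.

Three further ideas that we use are known. Testing a matrix on one random vector appears in~\cite{dixon,sst}. The link between the condition number of a positive matrix and the angles through which it turns vectors goes back to Kantorovich's inequality; see~\cite{gustafson}. Multiplicative perturbations of eigenspaces are studied in~\cite{li,jw}, and the work in~\cite{dlh} removes a random scalar factor before perturbing.

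Our starting point is that eigenspaces do not depend on scale, so there is no need to show that any sum of squares is near its mean. We bound an angle instead. The contributions are as follows:
\begin{itemize}
\item \textbf{An angle in place of covariance concentration:} The probabilistic part of the proof is one volume comparison and one use of Markov's inequality with a fixed exponent. It needs no net, Bernstein inequality, entropy duality, centering, or optimization of a parameter.
\item \textbf{Full-strength guarantees:} We prove Theorems~1 and~2 and Corollary~2 of~\cite{ama} under their original assumptions, with the value $1/82$ for the unspecified universal constant. No cited result is used in the proofs.
\item \textbf{Insensitivity to dominant modes:} As a by-product, the covariance norm in these bounds may be replaced by four times the smallest retained eigenvalue.
\end{itemize}

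\noindent\textbf{Notation and Organization.}
Vectors and matrices are set in bold. The Euclidean and spectral norms are written $\|\cdot\|_2$, the Frobenius norm is $\|\cdot\|_F$, and $\preceq$ is the positive semidefinite order. We put $[M]=\{1,\dots,M\}$. Section~\ref{sec:model} recalls the setting, and Section~\ref{sec:scale} removes the scale from the sample covariance. Section~\ref{sec:theory} contains the proofs. Section~\ref{sec:example} gives an example, and Section~\ref{sec:conclusion} closes with an open direction.

%===
\section{System Model}\label{sec:model}
As in~\cite{ama}, there are $M$ systems
\begin{equation}
\mathbf{x}_{t+1}^{(i)}=\mathbf{A}^{(i)}\mathbf{x}_t^{(i)}+\mathbf{B}^{(i)}\mathbf{u}_t^{(i)}+\mathbf{w}_t^{(i)},\quad 0\le t<T,
\end{equation}
with states in $\mathbb{R}^{n_x}$, partitioned by their dynamics into clusters $\mathcal{C}_1,\dots,\mathcal{C}_K$. The initial state, inputs, and noises of each system are independent centered Gaussian vectors. System $i$ records the terminal states of $N_i\ge1$ independent rollouts as the columns of a matrix $\mathbf{X}_c^{(i)}$. These columns are i.i.d.\ $\mathcal{N}(\mathbf{0},\Sig^{(i)})$, which is the only property of the dynamics that the proofs use. The sample covariance is
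\begin{equation}
\Sigh^{(i)}=\frac{1}{N_i}\mathbf{X}_c^{(i)}\mathbf{X}_c^{(i)\top}.
\end{equation}

Fix $1\le r<n_x$. Let $\lambda_1^{(i)}\ge\dots\ge\lambda_{n_x}^{(i)}\ge0$ be the eigenvalues of $\Sig^{(i)}$. For each system under consideration, assume
\begin{equation}
\delta^{(i)}:=\tfrac12\big(\lambda_r^{(i)}-\lambda_{r+1}^{(i)}\big)>0.
\end{equation}
Let $\bP^{(i)}$ and $\Ph^{(i)}$ be the orthogonal projectors onto the spans of the $r$ leading eigenvectors of $\Sig^{(i)}$ and $\Sigh^{(i)}$. Ties among sample eigenvalues may be broken by any measurable rule. Either covariance may be singular, and different systems need not be independent.

%===
\section{Scale-Free Covariance Representation}\label{sec:scale}
When discussing one system, we drop the index $i$. Only the law of the data matters, so we may take $\mathbf{X}_c=\Sig^{1/2}\bG$, where $\bG\in\mathbb{R}^{n_x\times N}$ has independent standard normal entries. Almost surely $\bG\ne\mathbf{0}$, and we set
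\begin{equation}
\bQ=\frac{\bG\bG^\top}{\|\bG\bG^\top\|_2},\qquad
\Sigt=\Sig^{1/2}\bQ\,\Sig^{1/2}.
\end{equation}
The largest eigenvalue of $\bQ$ is $1$. Write the smallest as $1-\omega$, and call $\omega\in[0,1]$ the \emph{spectral spread}. Then
\begin{equation}\label{eq:sandwich}
(1-\omega)\Sig\preceq\Sigt\preceq\Sig.
\end{equation}
Since $\Sigt$ is a positive multiple of $\Sigh$, the matrix $\Ph$ also projects onto $r$ leading eigenvectors of $\Sigt$.

Next, we show that $\omega$ is small and that it controls $\bP-\Ph$.

%===
\section{Theoretical Analysis}\label{sec:theory}

\subsection{Spectral-Spread Bound}
We estimate in two ways the probability that $\bQ$ turns a random vector appreciably: first with the vector fixed, and then with the matrix fixed.

\begin{lemma}[Spectral Spread]\label{lem:spread}
For every $\xi>0$,
\begin{equation}
\mathbb{P}(\omega\ge\xi)\le 9^{n_x}\exp\big(-N\xi^2/82\big).
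\end{equation}
\end{lemma}

\begin{proof}
Since $\omega\le1$, we may assume $\xi\le1$. For $\bv\ne\mathbf{0}$, let $c\bv$ be the orthogonal projection of $\bQ\bv$ onto the line spanned by $\bv$. Call $\bv$ \emph{turned} if
\begin{equation}\label{eq:turned}
\|\bQ\bv-c\bv\|_2^2\ge\frac{\xi^2}{32}\,\|c\bv\|_2^2.
\end{equation}
This condition is unaffected by rescaling $\bv$ or $\bQ$.

\emph{A fixed vector is rarely turned.}
By rotation invariance of $\bG$, every fixed $\bv\neq\mathbf{0}$ is turned with the same probability $p$. Take $\bv$ to be the first coordinate vector. Let $\bh^\top$ be the first row of $\bG$, and let $\mathbf{H}$ consist of the other rows. Then
\[
\bG\bG^\top\bv=\|\bh\|_2\begin{bmatrix}\|\bh\|_2\\ \bz\end{bmatrix},
\qquad \bz:=\frac{\mathbf{H}\bh}{\|\bh\|_2},
\]
so \eqref{eq:turned} reads $\|\bz\|_2^2\ge\xi^2\|\bh\|_2^2/32$. Given $\bh$, the vector $\bz$ is standard normal in $\mathbb{R}^{n_x-1}$, and it is therefore independent of $\bh$. A standard normal scalar $g$ has $\mathbb{E}e^{sg^2}=(1-2s)^{-1/2}$ for $s<1/2$. Thus, by Markov's inequality,
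\begin{align}
p&\le\mathbb{E}\exp\Big(\tfrac25\Big(\|\bz\|_2^2-\tfrac{\xi^2}{32}\|\bh\|_2^2\Big)\Big)\nonumber\\
&=5^{(n_x-1)/2}\big(1+\xi^2/40\big)^{-N/2}.\label{eq:p}
\end{align}

\emph{If $\omega\ge\xi$, a whole unit ball is turned.}
Let $\mathbf{a},\mathbf{b}$ be orthonormal eigenvectors of $\bQ$ with eigenvalues $1$ and $1-\omega$. Every $\bv$ within distance $1$ of $2(\mathbf{a}+\mathbf{b})$ satisfies $\mathbf{a}^\top\bv\ge1$, $\mathbf{b}^\top\bv\ge1$, and $\|\bv\|_2\le2\sqrt2+1<4$. Keeping only the components along $\mathbf{a}$ and $\mathbf{b}$ gives
\[
\|\bQ\bv-c\bv\|_2^2\ge(1-c)^2+(1-\omega-c)^2\ge\frac{\omega^2}{2}.
\]
Since $\|c\bv\|_2\le\|\bQ\bv\|_2<4$, condition \eqref{eq:turned} holds.

Now draw $\bv$ uniformly from the ball of radius $4$ about the origin, independently of $\bG$. The unit ball above occupies a fraction $4^{-n_x}$ of it, so Fubini's theorem gives
\[
4^{-n_x}\,\mathbb{P}(\omega\ge\xi)\le\mathbb{P}(\bv\text{ is turned})=p.
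\]
The lemma follows from \eqref{eq:p}, because $4\sqrt5<9$ and $\log(1+\xi^2/40)\ge\xi^2/(40+\xi^2)\ge\xi^2/41$.
\end{proof}

The description of $\bG\bG^\top\bv$ used above is classical; it is the first step of the bidiagonalization in~\cite{silverstein}. Averaging over the ball makes the remaining steps of that reduction unnecessary.

\subsection{Eigenspace Perturbation Bound}
To pass from the spread to the projectors, we apply the trace argument of~\cite{vulei} to $\Sigt$.

\begin{lemma}[Spread Controls Misalignment]\label{lem:trace}
We have
\begin{equation}
\delta\,\|\bP-\Ph\|_F\le\sqrt{2r}\,\|\Sig\|_2\,\omega.
\end{equation}
\end{lemma}

\begin{proof}
Put $\bD=\bP-\Ph$ and work in an ordered eigenbasis of $\Sig$. The diagonal entries of $\Ph$ lie in $[0,1]$. Hence the first $r$ diagonal entries of $\bD$ are nonnegative, with sum $r-\tr(\bP\Ph)=\frac12\|\bD\|_F^2$. The others are nonpositive and have the opposite sum, since $\tr\bD=0$. Therefore,
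\[
\tr(\Sig\bD)\ge(\lambda_r-\lambda_{r+1})\cdot\tfrac12\|\bD\|_F^2=\delta\|\bD\|_F^2.
\]
Exchanging the roles of $(\Sig,\bP)$ and $(\Sigt,\Ph)$ gives $\tr(\Sigt\bD)\le0$. As $\bD$ has rank at most $2r$, the absolute values of its eigenvalues sum to at most $\sqrt{2r}\|\bD\|_F$. Also, $\|\Sig-\Sigt\|_2\le\omega\|\Sig\|_2$ by \eqref{eq:sandwich}. Thus,
\[
\delta\|\bD\|_F^2\le\tr\big((\Sig-\Sigt)\bD\big)\le\omega\|\Sig\|_2\sqrt{2r}\,\|\bD\|_F,
\]
which proves the claim.
\end{proof}

The two lemmas give the main estimate. From now on,
\begin{equation}
c'=\log9,\quad C=\frac1{82},\quad
\xi_i(\tau)=\frac{\tau\,\delta^{(i)}}{\sqrt{2r}\,\|\Sig^{(i)}\|_2}.
\end{equation}

\begin{theorem}[Eigenspace Misalignment]\label{thm:mis}
Let $\mathcal{E}_i(\tau)=\{\|\bP^{(i)}-\Ph^{(i)}\|_F\ge\tau\}$. For every $\tau>0$,
\begin{equation}\label{eq:main}
\mathbb{P}\big(\mathcal{E}_i(\tau)\big)\le\exp\big(c'n_x-CN_i\,\xi_i(\tau)^2\big).
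\end{equation}
\end{theorem}

\begin{proof}
On $\mathcal{E}_i(\tau)$, Lemma~\ref{lem:trace} gives $\omega\ge\xi_i(\tau)$. Apply Lemma~\ref{lem:spread}.
\end{proof}

\subsection{Finite-Sample Inter-Cluster Eigenspace Separation}
The step from one system to several is the triangle inequality, as in~\cite{ama}. Let $d_{\min}$ be the least value of $\|\bP^{(i)}-\bP^{(j)}\|_F$ over systems $i,j$ in different clusters. For $0<\gamma<d_{\min}$, define
\begin{align}
\Xi_{ij}(\gamma)&=\big\{\|\Ph^{(i)}-\Ph^{(j)}\|_F\le\gamma\big\},\\
\mathcal{K}_m(\gamma)&=CN_m\frac{(d_{\min}-\gamma)^2(\delta^{(m)})^2}{8r\|\Sig^{(m)}\|_2^2}.
\end{align}
Note that $\mathcal{K}_m(\gamma)=CN_m\xi_m(\tau_\gamma)^2$, where $\tau_\gamma=(d_{\min}-\gamma)/2$.

\begin{theorem}[Pairwise False Alignment]\label{thm:pair}
If systems $i$ and $j$ lie in different clusters and $0<\gamma<d_{\min}$, then
\begin{equation}
\mathbb{P}\big(\Xi_{ij}(\gamma)\big)\le e^{c'n_x-\mathcal{K}_i(\gamma)}+e^{c'n_x-\mathcal{K}_j(\gamma)}.
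\end{equation}
\end{theorem}

\begin{proof}
If both projectors are estimated with error less than $\tau_\gamma$, then $\|\Ph^{(i)}-\Ph^{(j)}\|_F>d_{\min}-2\tau_\gamma=\gamma$. Hence
\begin{equation}\label{eq:incl}
\Xi_{ij}(\gamma)\subseteq\mathcal{E}_i(\tau_\gamma)\cup\mathcal{E}_j(\tau_\gamma),
\end{equation}
and Theorem~\ref{thm:mis} bounds both events on the right.
\end{proof}

\begin{corollary}[Uniform Separation]\label{cor:unif}
Let $0<\gamma<d_{\min}$, and let $\Xi_{\mathrm{FM}}(\gamma)$ be the union of $\Xi_{ij}(\gamma)$ over all pairs in different clusters. With $\mathcal{K}_{\min}(\gamma)=\min_{m\in[M]}\mathcal{K}_m(\gamma)$,
\begin{equation}
\mathbb{P}\big(\Xi_{\mathrm{FM}}^c(\gamma)\big)\ge1-M\exp\big(c'n_x-\mathcal{K}_{\min}(\gamma)\big).
\end{equation}
\end{corollary}

\begin{proof}
By \eqref{eq:incl}, $\Xi_{\mathrm{FM}}(\gamma)\subseteq\bigcup_{m\in[M]}\mathcal{E}_m(\tau_\gamma)$. Sum \eqref{eq:main} over these $M$ events.
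\end{proof}

\begin{remark}[Recovery of the original statements]
Theorems~1 and~2 and Corollary~2 of~\cite{ama} are the three bounds above with $\xi^2$ replaced by $\min\{\xi^2,\xi\}$ in each exponent, with prefactors $2$, $2$, and $2M^2$ in place of $1$, $1$, and $M$, and with $C$ an unspecified universal constant. These changes only weaken the bounds, so all three statements follow.
\end{remark}

\begin{remark}[Removing the covariance norm]\label{rem:rel}
All three bounds remain true with $4\lambda_r^{(i)}$ in place of $\|\Sig^{(i)}\|_2$. To see this, let $f(x)=x/(x+\lambda_r)$. The map $f(\mathbf{S})=\bI-\lambda_r(\mathbf{S}+\lambda_r\bI)^{-1}$ preserves the order of positive semidefinite matrices, because inversion reverses it. Moreover, $f((1-\omega)x)\ge(1-\omega)f(x)$ for $x\ge0$. Hence \eqref{eq:sandwich} also holds for the pair $f(\Sig),f(\Sigt)$. This pair has the same leading projectors, since $f$ is increasing, so the proof of Lemma~\ref{lem:trace} applies to it. Finally, $\|f(\Sig)\|_2\le1$ and
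\[
\frac{f(\lambda_r)-f(\lambda_{r+1})}{2}=\frac{\delta}{2(\lambda_r+\lambda_{r+1})}\ge\frac{\delta}{4\lambda_r}.
\]
Thus $\delta\|\bP-\Ph\|_F\le\sqrt{2r}\,(4\lambda_r)\,\omega$, and the remaining proofs are unchanged. Dependence on relative gaps of this kind is familiar from~\cite{li,jw}.
\end{remark}

%===
\section{Example}\label{sec:example}
We illustrate Remark~\ref{rem:rel} on a system with an unstable mode.

\noindent\textbf{System dynamics}.
Take $\mathbf{A}=\operatorname{diag}(2,\frac12,0)$, $\mathbf{B}=\bI$, and $r=2$, with identity covariances for the initial state, inputs, and noises. For $T\ge1$, the terminal covariance is diagonal, with $\lambda_1\ge4^T$, $\lambda_2=\frac83-\frac53\cdot4^{-T}\in[\frac94,\frac83)$, and $\lambda_3=2$.

\noindent\textbf{Sample complexity}.
By Theorem~\ref{thm:mis}, the projector error is below $\tau$ with probability at least $1-\epsilon$ once
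\[
N\ge\frac{164\,r}{\tau^2}\Big(\frac{\|\Sig\|_2}{\delta}\Big)^2\Big(c'n_x+\log\frac1\epsilon\Big).
\]
Here $\|\Sig\|_2/\delta\ge3\cdot4^T$, so this requirement, like the one from~\cite{ama}, grows at least as fast as $16^T$. Remark~\ref{rem:rel} replaces the ratio by $4\lambda_2/\delta\le72$. A number of rollouts independent of the horizon therefore suffices.

%===
\section{Conclusion}\label{sec:conclusion}
We proved the eigenspace guarantees of~\cite{ama} by bounding the angle through which the whitened sample covariance turns one random vector. Together with the trace argument of~\cite{vulei}, this gives the full statements from a scalar Gaussian integral, Markov's inequality, and the ratio of the volumes of two balls.

The argument relies on the Gaussian model assumed in~\cite{ama}, whereas the longer proofs in~\cite{vershynin,zhiv} also cover sub-Gaussian data. It would be useful to find an equally short argument in that generality, and one that uses the dependent states along each rollout.

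\end{document}
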